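# Moment-Balanced Polynomials: No Bias Makes Third-Order Interactions Easy to Find

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse interaction regression fits a response by an order-$q$ polynomial in $p$ independent features that has only $K$ terms. Examining every candidate term costs $p^q$. Interaction Hard Thresholding, due to Yang, Shen and Sanghavi, aims at a cost nearly linear in $p$, for quadratic and also for third-order models. Unbiased binary features are a known obstacle to this goal, but existing theory suggests that almost any bias removes it.

We show that no bias does. For **every** two-point feature distribution, a statistical query algorithm with tolerance $1/\mathrm{poly}(K)$ needs $p^2/\mathrm{poly}(K)$ queries at order three, and $p^{\lfloor q/3\rfloor+1}/\mathrm{poly}(K)$ queries at order $q$. With matching upper bounds, this determines the exponent of $p$ for all bounded feature distributions at orders two and three.

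The main step is an example. For any bias and any $R$, we construct a cubic polynomial whose first $R$ powers are uncorrelated with every single feature.

We also prove a dichotomy for running time. If sparse parity with noise is hard, then time $(Kp)^{O(1)}$, with an exponent independent of $q$, is achievable exactly when the features take at least three values.

## 1 Introduction

Interaction models predict a response from products $x_S=\prod_{i\in S}x_i$ of features:

$$
\begin{array}{ccc}
\text{Quadratic model}&\qquad&\text{Order-}q\text{ model}\\[2pt]
y\sim\sum_{|S|\le 2}\Theta_Sx_S&&y\sim\sum_{|S|\le q}\Theta_Sx_S
\end{array}
$$

When only $K$ coefficients are nonzero, few samples determine the model. The difficulty is to locate those coefficients.

**Exhaustive search** correlates $y$ with all $O(p^q)$ monomials. Yang, Shen and Sanghavi [1] proposed Interaction Hard Thresholding (IntHT) to avoid this. For quadratic regression they state a cost of $\widetilde O(K(K+p))$ whenever the features are i.i.d. and bounded. They also propose that the method extends to third order at nearly linear cost.

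**Unbiased signs** are the standard obstacle. If the features are uniform on $\{\pm1\}$, then $x_1x_2x_3$ is independent of every pair of features. This obstacle looks fragile. With any bias, $(x_1x_2x_3)^2$ is correlated with $x_1$, and a linear scan finds the relevant features. Indeed, for a transcendental bias, *every* nonconstant function of finitely many features is statistically dependent on some single feature (Section 2).

**Our question:** Binary features in applications, such as clicks or genetic variants, are rarely unbiased. Can a guarantee like that of [1], nearly linear in $p$ and polynomial in $K$, hold once the exceptional biases are excluded?

**In this paper** we show that it can for quadratic models, and that it fails at order three for every bias.

### 1.1 Main Contributions

Let $e(\mu,q)$ be the best exponent of $p$ in the number of statistical queries needed for features with law $\mu$. Any polynomial dependence on $K$ is allowed, in both the number of queries and their accuracy. We obtain the following values.

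| Feature distribution $\mu$ | $q=2$ | $q=3$ | general $q$ |
|---|---|---|---|
| At least three values | $1$ | $1$ | $1$ |
| **Two values, biased** | $\mathbf 1$ | $\mathbf 2$ | **between $\lfloor q/3\rfloor+1$ and $q-1$** |
| Two values, unbiased | $2$ | $3$ | $q$ |

The first and last rows follow from known techniques. Our contribution is the lower bound in the middle row, together with its counterpart for running time.

1. We construct polynomials of order $3j-3$ whose first $R$ powers are uncorrelated with every function of fewer than $j$ features. The order depends on neither $R$ nor the bias (**Theorem 1**).
2. Sums of these polynomials defeat marginal screening at any prescribed polynomial sample size, and they give an unconditional query lower bound (**Theorem 2**).
3. Screening algorithms match this bound at order three (**Theorem 3** and **Corollary 4**).
4. A second construction gives a reduction from sparse parity with noise. It applies to arbitrary algorithms, at a higher order (**Theorem 5** and **Corollary 6**).

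**Notation** We write $[n]=\{1,\dots,n\}$. Polynomials in the features are taken in multilinear form. On a two-point space every function has such a form, and passing to it does not raise the degree. Constants may depend on every parameter that a statement declares fixed.

## 2 Related Work

**Screening for interactions** Andoni, Panigrahy, Valiant and Zhang [2] learn sparse polynomials of Gaussian or continuous uniform features by correlating $y^2$ with orthogonal polynomials. Fan, Kong, Li and Lv [3] screen features with the squared response. Our upper bounds are adaptations of these ideas. Other fast methods treat quadratic models [4, 5], or allow exponential dependence on $K$ [6].

**Biased features** Kalai, Samorodnitsky and Teng [7] showed that a random perturbation of the bias makes decision trees learnable. Cornacchia, Mikulincer and Mossel [8] prove a related result for low-dimensional functions. There the target is fixed before the perturbation, whereas our target depends on the bias.

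Some special biases inherit the parity lower bound. At bias $2^{-1/2}$, for example, the AND of two bits is unbiased. Such exact constructions cannot cover every bias, by an argument that Arpe and Mossel develop in [9]. The probability of a level set of a nonconstant function is a nonconstant integer polynomial in the bias. Its derivative is nonzero at a transcendental point, and by Russo's formula that derivative is a sum of single-feature effects.

Joshi, Misiakiewicz and Srebro [10] characterize the query complexity of a *fixed* function of few features. Our results concern how small its single-feature effects can be as $K$ grows. We know of no earlier superlinear lower bound at a fixed order that holds for every bias.

**Statistical queries and moments** The query model is due to Kearns [11], and the Parseval argument that we use goes back to Blum et al. [12]. Moment matching is a standard source of query lower bounds [13]. For Gaussian features, the role of transformations and powers of the label is studied in [14, 15]. What is new here is matching arbitrarily many moments with a polynomial of *fixed degree* in biased bits.

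**Others** Sparse parity with noise contains the light bulb problem. G. Valiant [16] improved on exhaustive search for both by fast matrix multiplication. Our reduction uses rejection sampling in the manner of [17].

## 3 Moment-Balanced Polynomials

Throughout this section the features are i.i.d. on two points, with mean $0$, variance $1$ and skewness $\gamma=\mathbb Ex_1^3$. The unbiased case is $\gamma=0$.

**Why moments matter:** Suppose a label contains a small term $\epsilon G$ and Gaussian noise. Expand the noise density in $\epsilon$. The label then depends on the features of $G$ through the powers $G^r$, and the $r$-th power carries a factor $\epsilon^r$.

**Definition 1.** A polynomial $G$ is *$(j,R)$-balanced* if $\mathbb EG=0$, $\mathbb EG^2=1$, and
$$\mathbb E[G^rx_A]=0\qquad\text{for all }1\le r\le R\text{ and }1\le|A|<j.$$

We will have $\epsilon=\Theta(K^{-1/2})$. To defeat every polynomial sample size, we therefore need every $R$ at one fixed order.

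**Order two is not enough:** Write $f=x_ig+u$, where $g$ and $u$ do not involve $x_i$. Then
$$\mathbb E[f^2x_i]=\gamma\,\mathbb Eg^2+2\,\mathbb E[gu].\tag{1}$$
If $f$ is homogeneous, the last term vanishes. A $(2,2)$-balanced quadratic would be homogeneous, so none exists when $\gamma\ne0$.

At order three the two terms can cancel. Take $f=e_2-ce_3$, where $e_d$ is the elementary symmetric polynomial of degree $d$ in $N$ features. Then (1) vanishes when $\gamma c^2-2c+2\gamma/(N-2)=0$, which has a real root once $N\ge2+2\gamma^2$. This handles $R=2$.

**A key observation:** The difference of two features is symmetric whatever the bias, as in von Neumann's method for simulating a fair coin. So no $j-1$ features can predict the sign of a product of $j$ differences, although they can predict its magnitude. We cancel that effect by letting each feature slightly change the amplitude of many other products. As the number of products grows, the equations for this cancellation become triangular.

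> **Construction 1** (parameters $j\ge2$, $R\ge1$, $m\ge1$)
>
> 1. For $i\in[R]$, let $\Gamma_i$ be a $j$-regular, $j$-edge-connected multigraph on $2i$ vertices with a perfect matching (Lemma 7).
> 2. A *block of type $i$* has two features $x_e,x'_e$ for each edge $e$ of $\Gamma_i$. Put $D_e=x_e-x'_e$ and
> $$H_i=\sum_{v}c_{i,v}\prod_{e\ni v}D_e,$$
> where $v$ ranges over the vertices and the $c_{i,v}$ are real.
> 3. Let $\varphi_i$ be the vector of all products $\prod_e\phi_e$ of degree between $1$ and $j-1$, where $\phi_e\in\{1,\ (x_e+x'_e)/\sqrt2,\ x_ex'_e\}$. Put $\varphi=(\varphi_1,\dots,\varphi_R)$. Index its coordinates by $\alpha$, and let $d_\alpha$ be the degree of $\varphi_\alpha$.
> 4. Give a formal variable $z_\alpha$ the *weight* $d_\alpha$, and let weights add under multiplication. Let $\mathcal L$ be the span of the monomials in $z$ of weight between $1$ and $2j-3$.
> 5. Take $m$ blocks of each type on disjoint features. Let $\bar H_i$ and $\bar\varphi$ be the averages over these blocks. For $\theta\in\mathbb R^R$ and $\ell\in\mathcal L^R$, set
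> $$G=m\sum_{i=1}^R\big(\theta_i+\ell_i(\bar\varphi)\big)\bar H_i.\tag{2}$$

The degree of $G$ is at most $j+(2j-3)=3j-3$. In particular, $j=2$ gives a cubic.

## 4 Theoretical Guarantees

### 4.1 Preliminaries

**Assumption 1 (Data).** The features are i.i.d. from a distribution $\mu$ on $[-B,B]$ with mean $0$ and variance $1$. The label is
$$y=f(x)+\sigma\xi,\qquad f(x)=\sum_{1\le|S|\le q}\Theta_Sx_S,$$
where $\xi$ is an independent standard Gaussian, $0<\sigma\le1$, $\|\Theta\|_0\le K\le p$ and $\|\Theta\|_2\le1$.

The monomials $x_S$ are orthonormal. An algorithm knows $\mu,q,K,\sigma$. It *succeeds* if it returns $\widehat\Theta$ with $\|\widehat\Theta-\Theta\|_2\le1/4$ with probability at least $2/3$.

A *statistical query* of tolerance $\tau$ is a function $\phi(x,y)\in[-1,1]$. The answer may be any number within $\tau$ of $\mathbb E\phi$. Queries may be adaptive, and the algorithm must succeed for all valid answers. Gradient coordinates and the buckets of a gradient sketch are sample averages. So this model is the usual idealization of methods such as IntHT, with $\tau^{-2}$ playing the role of the batch size.

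For fixed $\sigma$, define $e(\mu,q)$ as the infimum of all $c$ such that, for some $a$, an algorithm succeeds with $O(K^ap^c)$ queries of tolerance $\Omega(K^{-a})$.

In *$j$-sparse noisy parity*, a vector $\mathbf b\in[P]^j$ is to be found. A sample consists of a uniform array $s\in\{\pm1\}^{j\times P}$ and a sign $\eta$ with $\mathbb E[\eta\mid s]=\rho\prod_u s_{u,b_u}$. The version with an arbitrary hidden $j$-set reduces to this one by randomly partitioning the coordinates. The next assumption is used only in Corollary 6.

**Assumption 2 (Sparse parity is hard).** There is a constant $\rho\in(0,1)$ such that for every $c$ there is a $j$ for which no algorithm finds $\mathbf b$ with probability $1/3$ in expected time $O(P^c)$.

Running time counts real arithmetic, exponentials, and draws from $\mu$ or from a uniform or Gaussian law at unit cost.

### 4.2 Main Results

All proofs are in Appendix B.

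**Theorem 1 (Balanced polynomials exist).** *For every two-point $\mu$, every $j\ge2$ and every $R\ge1$, there is a $(j,R)$-balanced polynomial of degree at most $3j-3$ in finitely many features.*

**Query complexity** Summing disjoint copies of this polynomial gives the main lower bound.

**Theorem 2 (Main result).** *Fix a two-point $\mu$, an order $q\ge3$ and $a\ge1$, and put $j=\lfloor q/3\rfloor+1$. There are $C,c>0$ such that, for $C\le K\le cp$ and $K^{-1/3}\le\sigma\le1$, some family of instances with $\|\Theta\|_2=1$ has the following properties.*

1. *In each instance, and for each set $A$ of fewer than $j$ features, the joint law of $((x_i)_{i\in A},y)$ is within total variation $K^{-a}$ of the product of its two marginals.*
2. *An algorithm that succeeds on the family with tolerance $\tau\in[K^{-a},1]$ makes at least $c\,\tau^2\sigma^2p^j/K$ queries.*

*If $\mu$ is unbiased, the same holds for every $q\ge1$ with $j=q$.*

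Part 1 is information-theoretic. At order three, no test of one feature against the label, however nonlinear, can recognize a relevant feature from $K^{a-1}$ samples.

**Theorem 3 (Upper bounds).** *Fix $\mu$ and $q\ge2$. With tolerance $\Omega(K^{-2})$, the following numbers of queries suffice:*

- *(a) $O(p+K^2)$, if $\mu$ has at least three support points;*
- *(b) $O(p^{q-1}+K^q)$, if $\mu$ has two support points and is biased;*
- *(c) $O(p^q)$, for every $\mu$.*

*Algorithm (a) can be run on $O(K^4\log p)$ samples in time $O(K^4(p+K^2)\log p)$.*

**Corollary 4 (Exponents).** *The table in Section 1.1 holds. In particular, $e(\mu,3)=2$ for every biased two-point $\mu$.*

**Computational analysis** If the order may grow with the sample exponent, the lower bound extends to arbitrary algorithms.

**Theorem 5 (Reduction from noisy parity).** *Fix a two-point $\mu$, $j\ge2$, $a\ge1$ and $\rho,\sigma\in(0,1]$. There are a constant $C$ and an order $q\le C_\mu ja$, where $C_\mu$ depends only on $\mu$, with the following property. Suppose an estimator succeeds at order $q$ with $n\le K^a$ samples in time $T$, where $C\le K\le p^{1/3}$. Then $j$-sparse noisy parity with $P=\lfloor p/q\rfloor$ can be solved with probability $1/3$ in expected time $\widetilde O(T+np)$.*

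**Corollary 6 (Dichotomy for running time).** *Fix $\mu$ and $\sigma$, and suppose Assumption 2 holds. Order-$q$ regression can be solved for every $q$ in time $C_q(Kp)^c$, with $c$ independent of $q$, if and only if $\mu$ has at least three support points.*

**Remark 1 (The guarantee stated in [1]).** The entry $e=2$ for unbiased quadratic models conflicts with Corollary 6 of [1], read as a query algorithm. The proof of that corollary has a gap. Lemma 2 there uses the smoothness constant to bound the *whole* gradient, while Theorem 5 there concerns only restricted eigenvalues.

To see the difference, take $y=x_1x_2$ and the iterate $\Theta=0$. Each off-diagonal entry of the batch gradient outside the first two rows and columns is an average of $m$ independent terms of variance one. So the squared Frobenius norm has expectation $\Omega(p^2/m)$. At a constant detection level, the sketch size $b$ prescribed there must then satisfy $mb=\Omega(p^2)$. Theorem 2 shows that at order three no change of sketch, and no choice of bias, gives a nearly linear query algorithm.

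**Remark 2 (Scope).** Theorem 2 counts queries and is not a time lower bound for all algorithms. Theorem 5 is such a bound, but it is conditional and does not reach order three. Both use label noise. For $q\ge4$ we determine the biased exponent only within a factor of three, and we do not bound the number of features in Theorem 1.

## Appendix A: Technical Lemmas

We use two published results.

**Fact 1 (Cramér and Varadhan; [18], Theorems 2.2.30 and 4.3.1).** Let $\bar Y$ be the average of $m$ i.i.d. copies of a bounded random vector $Y$. Let $I$ be the Legendre transform of $g\mapsto\log\mathbb Ee^{g\cdot Y}$. For every continuous $F$,
$$\tfrac1m\log\mathbb Ee^{mF(\bar Y)}\longrightarrow\sup_y\{F(y)-I(y)\}.$$

**Fact 2 (Cumulant bound; [19], Chapter 9).** Let $X$ be a sum of $n$ random variables, each bounded in absolute value by $A$. Suppose they have a dependency graph of maximum degree less than $D$, meaning that disjoint subfamilies with no edge between them are independent. Then the $r$-th cumulant of $X$ is at most $2^{r-1}r^{r-2}nD^{r-1}A^r$ in absolute value.

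**Lemma 7.** *The multigraphs in Construction 1 exist.*

*Proof.* For $i=1$, take $j$ parallel edges. For $i\ge2$, take a cycle of length $2i$ and replace each edge by a bundle of $\lfloor j/2\rfloor$ parallel edges. If $j$ is odd, also join each pair of antipodal vertices. The graph is $j$-regular and has a perfect matching.

Every cut crosses at least two bundles, which suffices for even $j$. Let $j$ be odd. A cut crossing at least four bundles has at least $2j-2\ge j$ edges. A cut crossing exactly two bundles has an arc of at most $i$ vertices on one side, so it also crosses an antipodal edge. ∎

To *swap* an edge $e$ is to exchange $x_e$ and $x'_e$. This preserves the distribution, fixes $\varphi$ and negates $D_e$. Swapping all edges of a perfect matching negates $H_i$. Swapping all edges of a cycle fixes $H_i$, where two parallel edges count as a cycle.

The coordinates of $\varphi_i$ are orthonormal and have mean zero. Together with $1$, they span the swap-invariant polynomials of degree below $j$ on a block. Each $\varphi_\alpha$ is orthogonal to all polynomials of degree below $d_\alpha$.

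For $(s,z)$ near the origin, define
$$J_i(z)=\max_g\{g\cdot z-\log\mathbb Ee^{g\cdot\varphi_i}\},\qquad
w_i(s,z)=J_i(z)+\min_g\{\log\mathbb Ee^{sH_i+g\cdot\varphi_i}-g\cdot z\}.$$
The Hessian in $g$ at the origin is nonsingular, so both functions are analytic by the implicit function theorem. Also $w_i(0,z)=0$, and swapping a perfect matching shows that $w_i$ is even in $s$. Write
$$w_i(s,z)=\sum_{r\ge1}w_{i,r}(z)s^{2r}.$$

**Lemma 8.** *The numbers $c_{i,v}$ and $\theta_i$ can be chosen so that the $R\times R$ matrix $\mathbf M_{ri}=w_{i,r}(0)\,\theta_i^{2r-1}$ is invertible.*

*Proof.* Fix $i$ and write $c_v=c_{i,v}$. The number $w_{i,i}(0)$ is the homogeneous part of degree $2i$ of the analytic function
$$c\mapsto\min_g\ \log\mathbb Ee^{H_i+g\cdot\varphi_i}.$$
We compute its coefficient of $\Pi=\prod_vc_v$ by working modulo the ideal generated by the $c_v^2$. There,
$$e^{H_i}\equiv\prod_v\Big(1+c_v\prod_{e\ni v}D_e\Big).$$

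Expand this product over vertex sets. A nonempty proper vertex set has an edge leaving it, and swapping that edge negates the corresponding term. Hence
$$\log\mathbb Ee^{H_i+g\cdot\varphi_i}\equiv\log\mathbb Ee^{g\cdot\varphi_i}+\Pi\,\chi(g),\qquad \chi(0)=\prod_e\mathbb ED_e^2>0,$$
for an analytic function $\chi$.

The stationarity equation shows that the minimizer $g$ is a multiple of $\Pi$ modulo the ideal. Since $\log\mathbb Ee^{g\cdot\varphi_i}=O(|g|^2)$ and $\Pi^2\equiv0$, the minimum is congruent to $\Pi\chi(0)$. So $w_{i,i}(0)$ is a nonzero polynomial in $c$, and we choose $c$ where it does not vanish.

In $\det\mathbf M$, the monomial $\prod_i\theta_i^{2i-1}$ now has coefficient $\prod_iw_{i,i}(0)\ne0$. So a suitable $\theta$ exists. ∎

Fix these choices. They imply $H_i\ne0$ and $\theta_i\ne0$ for every $i$.

## Appendix B: Proofs for Section 4

### B.1 Proof of Theorem 1

Introduce variables $h_\alpha$ of weight $d_\alpha$, and a variable $t$ of weight zero. Let $\mathcal I$ denote the ideal of power series, in $z$ or in $h$, all of whose monomials have weight at least $2j-2$. For $G$ as in (2), define
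$$\Lambda_m(t,h)=\tfrac1m\log\mathbb E\exp\big(tG+m\,h\cdot\bar\varphi\big).$$
Swapping a perfect matching in every block shows that $\mathbb EG=0$ and that $\Lambda_m$ is even in $t$.

For $r\in[R]$, take the coefficient of $t^{2r}$ in $\Lambda_m$ and keep its monomials of weight between $1$ and $2j-3$. This gives an element $\Phi_m(\ell)\in\mathcal L^R$. Its entries are multiples of joint cumulants, so $\Phi_m:\mathcal L^R\to\mathcal L^R$ is a polynomial map of degree at most $2R$.

**Step I: A zero of $\Phi_m$ gives the required moments.**

Suppose $\Phi_m(\ell)=0$. Then $\Lambda_m(t,h)\equiv\Lambda_m(t,0)+\Lambda_m(0,h)$ modulo $\mathcal I$ and $t^{2R+1}$. Multiplying by $m$ and exponentiating gives
$$\mathbb E[G^r\bar\varphi^{\,\nu}]=\mathbb E[G^r]\,\mathbb E[\bar\varphi^{\,\nu}]\tag{3}$$
for $r\le2R$ and every monomial $\bar\varphi^{\,\nu}$ of weight at most $2j-3$. This includes all weights up to $j-1$.

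Let $1\le|A|<j$. Wherever $A$ contains exactly one feature of an edge, write that feature as $\frac12(x_e+x'_e\pm D_e)$. This gives
$$x_A=\sum_Fu_F\prod_{e\in F}D_e,$$
where $|F|<j$ and each $u_F$ is swap-invariant of degree below $j$.

Suppose $F$ contains an edge $e$. Deleting $F$ leaves the multigraph of its block connected, so some cycle meets $F$ in $e$ alone. Swapping that cycle fixes $G$ and $u_F$, and negates $\prod_{e\in F}D_e$. Hence $\mathbb E[G^rx_A]=\mathbb E[G^ru_\emptyset]$ for all $r\ge0$. In particular $\mathbb Eu_\emptyset=0$.

Permuting the blocks of one type also fixes $G$. So we may replace $u_\emptyset$ by its average over all such permutations. We claim that this average is a polynomial in $\bar\varphi$ of weight below $j$.

The invariant polynomials of degree below $j$ are spanned by sums of products $\varphi_{\alpha_1}\cdots\varphi_{\alpha_n}$ over $n$ distinct blocks, with $\sum_ld_{\alpha_l}<j$. Such a sum differs from $m^n\prod_l\bar\varphi_{\alpha_l}$ by an invariant polynomial of degree below $j$ whose monomials meet fewer than $n$ blocks. Induction on $n$ proves the claim.

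Now (3) gives $\mathbb E[G^rx_A]=0$ for $r\le2R$.

**Step II: The limit $m\to\infty$.**

Fix $\ell$. By Fact 1,
$$\Lambda_m(t,h)\to\Lambda(t,h)=\sup_{\beta,z}\Big\{t\sum_i(\theta_i+\ell_i(z))\beta_i+h\cdot z-\sum_iI_i(\beta_i,z_i)\Big\},$$
where $I_i$ is the rate function of $(H_i,\varphi_i)$ and $z_i$ is the part of $z$ of type $i$.

The rate functions are lower semicontinuous, have bounded domains, and vanish only at the origin. So for small $(t,h)$, all maximizers are near the origin. Convex duality gives $\sup_\beta\{s\beta-I_i(\beta,z_i)\}=w_i(s,z_i)-J_i(z_i)$. Therefore
$$\Lambda(t,h)=\max_{z\text{ near }0}\Big\{W(t,z)+h\cdot z-\sum_iJ_i(z_i)\Big\},\tag{4}$$
where
$$W(t,z)=\sum_{r\ge1}t^{2r}W_r(z),\qquad W_r(z)=\sum_iw_{i,r}(z_i)\big(\theta_i+\ell_i(z)\big)^{2r}.$$

Let $\zeta(h)=\nabla\log\mathbb Ee^{h\cdot\varphi}=h+O(|h|^2)$. This map is the local inverse of $\nabla\sum_iJ_i$. The objective in (4) is strongly concave near the origin. Its maximizer $z(t,h)$ is thus the unique small solution of
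$$z=\zeta\big(h+\nabla_zW(t,z)\big).\tag{5}$$
Both $z(t,h)$ and $\Lambda$ are analytic in $(t,h,\ell)$.

We also need the Taylor coefficients to converge. Group the blocks into $m$ i.i.d. tuples, each with one block of every type. For fixed $(t,h)$, the exponent $tG+m\,h\cdot\bar\varphi$ is $m$ times a polynomial, of some fixed degree $d$, in averages over these tuples. It is therefore a sum of $m^d$ terms of size $O(m^{1-d})$, each depending on at most $d$ tuples.

Fact 2 applies with $D=O(m^{d-1})$. It bounds the $r$-th cumulant by $m\,r!\,C^r$, with $C$ independent of $m$ and $r$. Hence the functions $\lambda\mapsto\Lambda_m(\lambda t,\lambda h)$ are analytic and uniformly bounded on a fixed complex disc. By Vitali's theorem their Taylor coefficients converge. As $(t,h)$ was arbitrary, every Taylor coefficient of $\Lambda_m$ converges to that of $\Lambda$.

Define $\Phi$ from $\Lambda$ as $\Phi_m$ was defined from $\Lambda_m$. We have shown that $\Phi_m\to\Phi$ pointwise. These are polynomial maps of bounded degree, so the convergence is in $C^1$ on bounded sets.

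**Step III: The limit system has a solution.**

Let $z^\nu$ be a monomial of $\mathcal L$. Its coefficient in $W_r$ is
$$2r\sum_i\mathbf M_{ri}\,[z^\nu]\ell_i\;+\;\big(\text{a polynomial in the coefficients of }\ell\text{ at proper divisors of }z^\nu\big).$$
Since $\mathbf M$ is invertible, we can solve for the coefficients of $\ell$ in order of degree. We obtain $\ell^*$ with
$$W_r-W_r(0)\in\mathcal I\qquad(r\in[R]).\tag{6}$$

The same formula shows that the Jacobian of this system is block triangular, with invertible diagonal blocks. Use a dot for the derivative at $\ell^*$ in a direction $\dot\ell$. Then
$$\dot\ell\ne0\quad\Longrightarrow\quad\dot W_r\notin\mathcal I\ \text{ for some }r\in[R].\tag{7}$$
Every $\dot W_r$ has constant term zero.

Now set $\ell=\ell^*$ and work with formal series modulo $t^{2R+1}$. Call a tuple $(u_\alpha)$ of series *graded* if every monomial of $u_\alpha$ has weight at least $d_\alpha$. Substituting a graded tuple into a series cannot lower its minimum weight.

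- The tuple $\zeta$ is graded. Indeed, $\zeta_\alpha=\mathbb E[\varphi_\alpha e^{h\cdot\varphi}]/\mathbb Ee^{h\cdot\varphi}$, and $\varphi_\alpha$ is orthogonal to polynomials of degree below $d_\alpha$.
- The tuple $\nabla_zW$ is graded. By (6), every monomial of $\partial W/\partial z_\alpha$ has weight at least $2j-2-d_\alpha$. This is at least $d_\alpha$, because $d_\alpha\le j-1$.

So the right side of (5) maps graded tuples to graded tuples. Since $W=O(t^2)$, iterating it from $\zeta(h)$ reaches $z(t,h)$ modulo $t^{2R+1}$ after finitely many steps. Thus $z(t,h)$ is graded.

Differentiating (4) at its maximizer, and using (6), gives
$$\partial_t\Lambda(t,h)=(\partial_tW)(t,z(t,h))\equiv(\partial_tW)(t,0)\quad\text{modulo }\mathcal I\text{ and }t^{2R}.$$
The right side does not involve $h$. Hence $\Phi(\ell^*)=0$.

**Step IV: The solution persists for finite $m$.**

Differentiating (4) in the direction $\dot\ell\ne0$ gives
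$$\dot\Lambda(t,h)=\sum_rt^{2r}\,\dot W_r\big(z(t,h)\big).$$
By (7), there is a least $r\le R$ with $\dot W_r\notin\mathcal I$. Since $z(t,h)$ is graded, the earlier terms lie in $\mathcal I$ modulo $t^{2R+1}$. So the coefficient of $t^{2r}$ in $\dot\Lambda$ is $\dot W_r(\zeta(h))$ modulo $\mathcal I$.

Substitution of $\zeta$ preserves $\mathcal I$, and $\zeta(h)=h+O(|h|^2)$. Therefore the lowest-degree monomials of $\dot W_r$ outside $\mathcal I$ survive the substitution. This shows that $D\Phi(\ell^*)$ is injective, and hence invertible.

A zero with invertible derivative persists under $C^1$-small perturbations. So for all large $m$, the map $\Phi_m$ has a zero near $\ell^*$.

Along these zeros, $\ell$ is bounded and $\bar\varphi\to0$ in probability. Thus $G/\sqrt m$ converges in law to a Gaussian of variance $\sum_i\theta_i^2\,\mathbb EH_i^2>0$. Fix a large $m$, so that $G\ne0$, and rescale $G$ to have variance one. Step I completes the proof. ∎

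### B.2 Proof of Theorem 2

Put $R=\lceil6a\rceil+6$. Let $G$ be a $(j,R)$-balanced polynomial from Theorem 1. Its degree is at most $3\lfloor q/3\rfloor\le q$. For the last claim of the theorem, take $G=x_1\cdots x_q$ instead. In both cases $G$ has a fixed number $N$ of features and $K_0$ of terms, and
$$G^r-\mathbb EG^r=\sum_{A\subseteq[N],\ |A|\ge j}g_{r,A}\,x_A\qquad(r\le R).\tag{8}$$

Let $k=\lfloor K/K_0\rfloor$, $\epsilon=k^{-1/2}$ and $\delta=\epsilon/\sigma=O(K^{-1/6})$. Choose $c$ so small that $kN\le p/2$. Let $V=(V_1,\dots,V_k)$ be uniformly random disjoint ordered $N$-tuples of features. The instance is
$$f_V=\epsilon\sum_{l=1}^kG(x_{V_l}),$$
where $G(x_{V_l})$ means $G$ evaluated on the features in $V_l$. Its coefficient vector $\Theta_V$ is $K$-sparse and has norm one.

**Step I: One query.** Let $P_l$ be the law of $(x,y)$ when the copies after the $l$-th are replaced by random variables with the law of $G$, independent of everything else. Then $P_k$ is the true law. The law $P_0$ does not depend on $V$, and under it $y$ is independent of $x$ with the correct marginal.

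Fix a query $\phi$ and $V_1,\dots,V_{l-1}$. Let $F(x,s)$ be the conditional expectation of $\phi$ under $P_l$ given $x$, when the $l$-th term of the label is replaced by $\sigma s$. This function does not depend on $V_l$. Differentiating the Gaussian density gives $|\partial_s^rF|\le\sqrt{r!}$.

Put $u_r(x)=\partial_s^rF(x,0)/r!$, so that $|u_r|\le1$. Taylor's theorem and (8) give
$$P_l\phi-P_{l-1}\phi=\sum_{r=1}^R\delta^r\sum_{|A|\ge j}g_{r,A}\,\mathbb E\big[u_r(x)\,x_{V_l(A)}\big]+O(\delta^{R+1}).\tag{9}$$
The remainders sum over $l$ to $O(k\delta^{R+1})$, which is at most $K^{-a}/2$ for large $K$.

Suppose $\phi$ depends only on $y$ and fewer than $j$ features. Then $u_r$ depends on fewer than $j$ features of $V_l$, so every expectation in (9) vanishes. This proves part 1.

For a general $\phi$, the set $V_l(A)$ is uniform among the $|A|$-subsets of at least $p/2$ unused features. By Parseval's identity, each expectation in (9) has mean square $O(p^{-j})$ over $V_l$. Summing over $l$ with the triangle inequality in $L^2$, we obtain
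$$|P_k\phi-P_0\phi|\le\tau/2+Y,\qquad\mathbb E_VY^2=O(k^2\delta^2p^{-j})=O\big(K\sigma^{-2}p^{-j}\big).$$
So $P_0\phi$ is a valid answer except with probability $O(K\tau^{-2}\sigma^{-2}p^{-j})$ over $V$.

**Step II: The algorithm.** Let the oracle answer $P_0\phi$ whenever this is valid, and $P_k\phi$ otherwise. Fix the algorithm's random bits and consider the run in which every answer is $P_0\phi$. Its at most $Q$ queries and its output $\widehat\Theta$ do not depend on $V$.

If $\|\widehat\Theta-\Theta_V\|_2\le1/4$, then the unit vector $v$ along $\widehat\Theta$ satisfies $\langle v,\Theta_V\rangle\ge1/2$. All monomials of $G$ have degree at least $j$, so the calculation of Step I gives $\mathbb E_V\langle v,\Theta_V\rangle^2=O(Kp^{-j})$.

The success probability is therefore at most
$$O\big(QK\tau^{-2}\sigma^{-2}p^{-j}\big)+O(Kp^{-j}).$$
The second term is below $1/3$ when $c$ is small. Part 2 follows. ∎

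### B.3 Proof of Theorem 3

We estimate expectations of two kinds:

- functions linear in $y$, to accuracy $\Omega(K^{-3/2})$;
- functions quadratic in $y$, to accuracy $\Omega(K^{-1})$.

Since $|f|\le B^q\sqrt K$, clipping $y$ at a large multiple of $\sqrt K$ changes these expectations by less than half the required accuracy. After rescaling, tolerance $\Omega(K^{-2})$ suffices for both.

To *fit* a list of monomials at accuracy $\delta$, estimate each $\Theta_S=\mathbb E[yx_S]$ within $\delta$, and discard estimates of absolute value at most $\delta$. Only true terms remain, and the $\ell_2$ error on the list is at most $2\delta\sqrt K$. Fitting all monomials with $\delta=1/(20\sqrt K)$ proves (c).

To *screen* a nonnegative quantity, estimate it within $1/(200K)$, and keep it if the estimate exceeds $1/(200K)$. A kept quantity is positive, and a discarded one is at most $1/(100K)$.

**(a)** The functions $1,x,x^2$ are linearly independent in $L^2(\mu)$. So there is a quadratic $\chi$ with $\mathbb E\chi=\mathbb E[x\chi]=0$ and $\mathbb E[x^2\chi]=1$. For nonempty $A$,
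$$\mathbb E\Big[y^2\prod_{i\in A}\chi(x_i)\Big]=\sum_{S\supseteq A}\Theta_S^2.$$
Screen all singletons. Then, for $q-1$ rounds, screen every extension of a kept set by a kept singleton. Every kept set lies inside a true term, so this takes $O(p+K^2)$ queries.

Every term with $\Theta_S^2>1/(100K)$ is kept. Fitting the kept sets with $\delta=1/(20\sqrt K)$ leaves a total error of at most $1/5$. There are $q+1$ rounds in all. Hoeffding's inequality, with fresh samples in each round, gives the sample and time bounds.

**(b)** Fit all monomials of degree below $q$ with $\delta=c'K^{-3/2}$, and call the result $\hat f$. Then $f-\hat f=f_q+e$, where $f_q$ is the homogeneous part of $f$ of degree $q$ and $\|e\|_2\le2c'/K$. By (1),
$$\mathbb E\big[(y-\hat f)^2x_i\big]=\gamma\sum_{|S|=q,\ S\ni i}\Theta_S^2+O(c'/K).$$
Since $\gamma\ne0$, a small enough $c'$ lets us screen the sum on the right for every $i$. At most $qK$ features are kept. Fit all their $q$-subsets with $\delta=1/(20\sqrt K)$. The total error is at most $1/5+2c'\le1/4$. ∎

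### B.4 Proof of Corollary 4

The upper bounds are Theorem 3. Suppose an algorithm uses $O(K^ap^c)$ queries of tolerance $\Omega(K^{-a})$. Apply Theorem 2 with $a+1$, fix a large $K$, and let $p\to\infty$. This gives $c\ge j$.

It remains to see that $e(\mu,q)\ge1$ for every $\mu$. Repeat the proof of Theorem 2 with $G=x_1$ and $j=1$. In place of Parseval's identity, use Bessel's inequality for the orthogonal functions $x_i^r-\mathbb Ex_i^r$, $i\in[p]$. ∎

### B.5 Proof of Theorem 5

**Step I: A polynomial whose moments involve all $j$ groups.**

Choose $t_0$ so that every atom of $\mu^{t_0}$ has mass at most $1/2$. These masses are the side lengths of a closed, possibly degenerate, planar polygon. So there is a complex function $Z$ of $t_0$ features with $|Z|=1$ and $\mathbb EZ=0$.

Put $R=\lceil2a\rceil$ and $t=Rt_0$. For $r\in[R]$, let $U_r$ be an $r$-th root of an independent copy of $Z$, and put $U=\prod_rU_r$. Then $\mathbb EU^r=0$ for $1\le|r|\le R$.

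Take $j$ groups of $t$ features, with a copy $U^{(u)}$ on each group. Set
$$G=\sqrt2\,\operatorname{Re}\prod_{u=1}^jU^{(u)},\qquad q=jt.$$
Let $\mathcal A$ be the family of subsets of $[j]\times[t]$ that meet every group. For $r\le R$, the power $G^r$ is a combination of the functions $\prod_u(U^{(u)})^s$ with $|s|\le r$. Hence $\mathbb EG=0$, $\mathbb EG^2=1$, and every nonconstant monomial of $G^r$ lies in $\mathcal A$.

**Step II: Simulating one hidden copy.**

Index the features by $[j]\times[t]\times[P]$, and fill any remaining features with independent draws. For $\mathbf b\in[P]^j$, let $V_{\mathbf b}$ place variable $(u,i)$ of $G$ at feature $(u,i,b_u)$. Define $k,\epsilon,\delta$ as in B.2. Now $\delta=O(K^{-1/2})$, since $\sigma$ is fixed.

We simulate the pair $(x,z)$ with $z=\delta G(x_{V_{\mathbf b}})+\xi$, without knowing $\mathbf b$. Let $\mathfrak n$ be the standard Gaussian density. The conditional density of $z$ given $x$ is
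$$\sum_Ag_A(z)\,x_{V_{\mathbf b}(A)},\qquad g_A(z)=\mathbb E[\mathfrak n(z-\delta G)\,x_A].$$

For nonempty $A\notin\mathcal A$, Taylor's theorem and Step I give $\|g_A\|_1=O(\delta^{R+1})$. For $A\in\mathcal A$, use $\mathfrak n(z-\delta G)=\mathfrak n(z)e^{\delta Gz-\delta^2G^2/2}$ and $\mathbb Ex_A=0$. These give $|g_A/g_\emptyset|=O(\delta(1+|z|))$ for $|z|\le1/\delta$.

Let $\lambda_A$ be the function $|\mathcal A|B^{|A|}g_A/(\rho\, g_\emptyset)$, clipped to $[-1,1]$. Clipping occurs only where $|z|=\Omega(1/\delta)$, a region of probability $e^{-\Omega(\delta^{-2})}$.

Given a parity sample $(s,\eta)$, proceed as follows.

1. Choose $A\in\mathcal A$ uniformly.
2. Draw signs $s'_{u,i,b}$ uniformly, subject to $\prod_{i:(u,i)\in A}s'_{u,i,b}=s_{u,b}$ for all $u,b$.
3. Draw each $x_{u,i,b}$ from the law $(1+s'_{u,i,b}\,x/B)\,\mu(dx)$.
4. Draw $z$ with density $g_\emptyset$. Keep $(x,z)$ with probability $(1+\eta\lambda_A(z))/2$.

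The array $s'$ is uniform. So before the last step $x$ has i.i.d. coordinates with law $\mu$, and
$$\mathbb E[\eta\mid x,A]=\rho B^{-|A|}x_{V_{\mathbf b}(A)}.$$
A pair is therefore kept with probability exactly $1/2$. Outside the clipping region, a kept pair has density
$$g_\emptyset(z)+\sum_{A\in\mathcal A}g_A(z)\,x_{V_{\mathbf b}(A)}$$
with respect to $\mu^p\times dz$. The total variation error over $n$ pairs is $O(n\delta^{R+1})=O(K^{-1/2})$.

**Step III: Recovering $\mathbf b$.**

By permuting each row of the parity array, we may assume that $\mathbf b_1=\mathbf b$ is uniform. Draw $\mathbf b_2,\dots,\mathbf b_k$ independently and uniformly. Run the estimator on the labels
$$y=\sigma z+\epsilon\sum_{l=2}^kG(x_{V_{\mathbf b_l}}).$$
The $k$ copies are disjoint except with probability $O(K^2/p)$. On that event, and up to the error of Step II, the data satisfy Assumption 1.

When the estimator succeeds, its squared error exceeds $\epsilon^2/4$ on at most $k/4$ copies. The copies are exchangeable, and the ideal data depend on them only through their sum. So with probability at least $\frac23\cdot\frac34-O(K^{-1/2}+K^2/p)$, the estimator succeeds and has error at most $\epsilon/2$ on the first copy.

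In that case some monomial of the first copy has an estimate of size at least $\epsilon/(2\sqrt{K_0})$. This monomial meets every group, so it determines $\mathbf b$.

Since $\|\widehat\Theta\|_2\le5/4$, only $O(K)$ estimates are this large. Test the corresponding candidates on $O(\log p)$ fresh parity samples. The true candidate has correlation $\rho$ with $\eta$, and every other candidate has correlation zero. For large $C$ the overall success probability exceeds $1/3$, and the expected time is $\widetilde O(T+np)$. ∎

### B.6 Proof of Corollary 6

If $\mu$ has at least three support points, use Theorem 3(a).

Suppose instead that $\mu$ has two support points and that such estimators exist. Take $K=\lfloor p^{1/3}\rfloor$. For each fixed $q$ and large $p$, the estimator uses at most $K^{4c+1}$ samples. Apply Theorem 5 with $a=4c+1$. For every $j$, it solves $j$-sparse noisy parity in expected time $\widetilde O(P^{4c/3+1})$. This contradicts Assumption 2. ∎
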